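# Minimax Components for Signal Regression

Claude

*Autonomous unpublished manuscript*

Functional versions of principal component regression and partial least squares combine regression on components with a roughness penalty, placed either in the components or in the regression. We ask whether a method of this kind can be optimal when nothing is assumed about how the signals relate to the penalty. The errors are Gaussian, and the coefficient function lies in a ball of a quadratic roughness norm. For every set of signals we construct one ordered sequence of components that depends on neither the responses nor the noise level. For every ratio of the radius to the noise level, ordinary least squares on an explicit initial segment of this sequence comes within a factor of 28 of the minimax risk, simultaneously for estimating the coefficient function and for in-sample prediction. For sub-Gaussian random signals with unknown covariance, the same holds in large samples, with another absolute constant and with out-of-sample prediction. The existing hybrids lack this property. Under smoothness of order $m>1/2$, the estimation risk that penalized regression and regression on smoothed principal components can guarantee over all fixed designs is the minimax risk raised to the power $1-1/(4m)$. No choice of tuning parameters improves this exponent.

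KEY WORDS: Functional linear model; Ill-posed problem; Minimax risk; Partial least squares; Principal component regression; Schur complement.

## 1. INTRODUCTION

In signal regression we observe curves $x_1,\dots,x_n$ and a vector of scalar responses

$$y=X\omega+\sigma\varepsilon,\qquad X\omega=\Big(\int x_1\omega,\dots,\int x_n\omega\Big)^T. \tag{1}$$

We wish both to predict the response and to recover the coefficient function $\omega$. The problem is ill-posed, and the usual remedies are to regress on a limited number of components or to penalize roughness.

Reiss and Ogden (2007) proposed using both remedies at once. They distinguished *regularized-component* methods, in which the penalty shapes the components, from *regularized-regression* methods, in which it enters the fit. Their numerical comparison favored the latter. It also showed that all of the methods had trouble recovering $\omega$, and that the ranking depended on the eigenstructure of the signals. Two questions remain. How much of the attainable accuracy do these hybrids give up? Is there a construction of components that gives up essentially nothing, whatever the signals?

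The obstacle is that three quadratic forms are involved: the information $\|X\omega\|^2$, the roughness of $\omega$, and the loss $\int\omega^2$. Two of them can be diagonalized together, but in general three cannot. There is then no analog of the singular value decomposition to truncate. Worse, adding a component to a regression can increase the bias of the estimated coefficient function.

This article answers both questions, with worst-case risk over a roughness ball as the criterion. First, we construct for every design an ordered sequence of components on which unpenalized least squares is minimax up to an absolute constant. The same sequence serves all noise levels, and the same number of components serves estimation and prediction. The proof also gives an explicit formula for the order of the minimax risk. Second, we treat the choice of the number of components and extend the result to random signals. Third, we bound the worst-case performance of the existing hybrids, with the exact exponent for both forms of functional principal component regression.

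Section 2 sets out the model and reviews earlier work. Section 3 gives the construction and the main theorem. Section 4 concerns the number of components, and Section 5 concerns random signals. Section 6 compares the methods, and Section 7 discusses the results. Proofs are in the Appendix.

## 2. BUILDING BLOCKS

### 2.1 Model and Risk

Let $\mathcal H$ be a separable real Hilbert space of coefficient functions, compactly embedded in $L^2$, with inner product $\langle\cdot,\cdot\rangle$ and *roughness norm* $|\cdot|$. The standard example is $|\omega|^2=\int\omega^2+\int(\omega^{(m)})^2$, on a Sobolev space or on the span of a spline basis. We write $\|\cdot\|_2$ for the $L^2$ norm, and $\|\cdot\|$ for Euclidean and operator norms.

In (1), $X:\mathcal H\to\mathbb R^n$ is any nonzero bounded linear map, and $\varepsilon\sim N(0,I)$. Put $G=X^*X$. Its positive eigenvalues are $g_1\ge\dots\ge g_r$, with eigenvectors $\phi_1,\dots,\phi_r$ that are orthonormal in $\mathcal H$.

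A *loss* is a form $\|v\|_Q^2=\langle Qv,v\rangle$ with $Q$ nonzero, compact and positive semidefinite. The estimation loss $Q_E$ is defined by $\|v\|_{Q_E}=\|v\|_2$. The in-sample prediction loss is $Q=G$. For a signal-to-noise bound $\rho>0$, let

$$R_Q(\hat\omega,\rho)=\sup_{|\omega|^2\le\rho\sigma^2}E\|\hat\omega-\omega\|_Q^2,\qquad R_Q^*(\rho)=\inf_{\hat\omega}R_Q(\hat\omega,\rho).$$

The infimum is over all estimators, linear or not.

### 2.2 Penalized Regression and the Hybrids

The methods of Reiss and Ogden (2007) work in a space $\mathcal H$ of finite dimension $K$, whose basis we take to be $L^2$-orthonormal. Each minimizes

$$\|y-X\omega\|^2+\lambda|\omega|^2 \tag{2}$$

over a subspace $V$.

- The penalized basis expansion, PBSE, takes $V=\mathcal H$ (Marx and Eilers 1999; Cardot, Ferraty, and Sarda 2003).
- FPCR$_R$ takes the span of the first $A\le r$ principal component loadings, and FPLS$_R$ takes the span of the first $A$ partial least squares weight vectors. With $\lambda=0$ these are ordinary PCR and PLS.
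- FPCR$_C$ omits the penalty in (2) and uses the first $A$ smoothed principal components of Silverman (1996). These are the leading generalized eigenvectors of the ratio $\|Xv\|^2/(\|v\|_2^2+\lambda|v|^2)$. We allow $\lambda=\infty$, which gives $\phi_1,\dots,\phi_A$.
- FPLS$_C$ omits the penalty in (2) and uses smoothed PLS factors, chosen within the row space of the design matrix.

### 2.3 Existing Optimality Theory

When the three forms share a basis, truncation in that basis is minimax up to a constant (Donoho, Liu, and MacGibbon 1990). Prediction involves only two forms, and its minimax rates are known without alignment between the signals and the penalty (Cai and Yuan 2012).

For estimation, the optimal rates of Hall and Horowitz (2007), Yuan and Cai (2010), and Cardot and Johannes (2010) rely on conditions linking the covariance to the smoothness class or the loss. So does the theory of regularization by projection (Mathé and Pereverzev 2001). Least squares on an unsuitable sequence of subspaces can diverge even without noise (Seidman 1980).

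The closest results for arbitrary designs come from minimax linear estimation (Pilz 1986). Juditsky and Nemirovski (2018) showed that linear estimators found by convex programming are nearly minimax. Pathak, Wainwright, and Xiao (2024) obtained constant-factor optimality under an ellipsoidal constraint, along with a variational expression for the risk. Their estimator is a generalized ridge estimator whose penalty matrix is optimized for the given loss and noise level. These results do not say whether regression on components can be optimal, or whether one ordering of components can serve all noise levels and both losses.

## 3. SWEPT COMPONENT REGRESSION

### 3.1 A Measure of Difficulty

The least squares estimate of $\langle\omega,\phi_j\rangle$ has variance $\sigma^2/g_j$. For $t>0$, collect the poorly determined directions in

$$\mathcal E(t)=\ker X\oplus\operatorname{span}\{\phi_j:1/g_j>t\}.$$

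Let $q_1(t)\ge q_2(t)\ge\cdots$ be the eigenvalues of the form $\|\cdot\|_Q^2$ restricted to $\mathcal E(t)$, padded with zeros. Each $q_k$ is a nonincreasing step function. Define

$$\Lambda_Q(\rho)=\sup\Big\{\int_0^\infty\sum_{k\le k(t)}q_k(t)\,dt:\ \int_0^\infty k(t)\,dt\le\rho\Big\}, \tag{3}$$

where $k(\cdot)$ ranges over nonnegative integer-valued functions with finitely many steps. Since $\mathcal E(t)$ takes at most $r+1$ values, (3) is evaluated by sorting eigenvalues and spending the budget $\rho$ on the largest.

If $Q$ commutes with $G$ and has eigenvalues $\kappa_j$, then (3) is the maximum of $\sum\kappa_jb_j$ subject to $0\le b_j\le1/g_j$ and $\sum b_j\le\rho$. Take, for instance, $\kappa_j\asymp j^{-2m}$ and $g_j\asymp nj^{-2m-a}$ for $j\le n$, with $a\ge0$. For fixed $\rho$ this gives the familiar rate $n^{-2m/(2m+a+1)}$.

### 3.2 Bands and the Sweep

Group the eigenvectors into *bands* of comparable precision:

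$$H_l=\operatorname{span}\{\phi_j:2^l<1/g_j\le2^{l+1}\},\qquad l\in\mathbb Z.$$

We want to discard as much of each band as possible, subject to $\|w\|_Q^2\le\mu|w|^2$ for every $w$ in the discarded space. The bands cannot be screened separately, because errors from different bands may reinforce one another in the loss. The following procedure accounts for this interaction.

**The sweep for loss $Q$ and threshold $\mu$.** Let $D=\mu I-Q$, and begin with $W=\ker X$. Visit the nonzero bands in decreasing order of $l$. At the band $H=H_l$:

1. Form the Schur complement $S=D_{HH}-D_{HW}D_{WW}^{-1}D_{WH}$, where subscripts denote blocks of $D$.
2. Enlarge $W$ by the span of the eigenvectors of $S$ with positive eigenvalues.

Call the final space $W(Q,\mu)$. For the thresholds used below, the inverse in step 1 always exists (Lemma A.3).

Using the inertia of an indefinite form to approximate a matrix in operator norm is an idea from numerical linear algebra; see van der Veen (1996). The division into bands is what makes it compatible with least squares.

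### 3.3 Ordering the Components

Fix losses $Q_1,\dots,Q_M$ with $M\ge2$, and put $s=\sqrt{2M}$. The main case is $M=2$, with losses $Q_E$ and $G$. For each *stage* $i\in\mathbb Z$, define

$$\mu_{Q,i}=s2^{-i}\Lambda_Q(2^i),\qquad W_i=\bigcap_{j\le i}\ \bigcap_{Q\in\{Q_1,\dots,Q_M\}}W(Q,\mu_{Q,j}),$$

$$V_i=\{v\in(\ker X)^\perp:\ Xv\perp XW_i\}.$$

The spaces $V_i$ increase with $i$, have dimension at most $r$, and are zero for sufficiently negative $i$. Gram–Schmidt orthogonalization therefore gives components $v_1,\dots,v_r$ with orthonormal scores $Xv_a$, such that $V_i=\operatorname{span}(v_1,\dots,v_{A_i})$ for every $i$. The components do not depend on $y$, $\sigma$ or $\rho$.

*Swept component regression* (SCR) at stage $i$ is ordinary least squares on the first $A_i$ components:

$$\hat\omega_i=\sum_{a\le A_i}(y^TXv_a)\,v_a.$$

### 3.4 Optimality for Every Design

Write $i(\rho)=\lfloor\log_2\rho\rfloor$.

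**Theorem 1.** *In the model of Section 2.1, for every $X$, every $\sigma,\rho>0$, and every $Q\in\{Q_1,\dots,Q_M\}$,*

$$\frac{\sigma^2\Lambda_Q(\rho)}{\sqrt{2e}}\ \le\ R_Q^*(\rho)\ \le\ R_Q(\hat\omega_{i(\rho)},\rho)\ \le\ 6\sqrt{2M}\,\sigma^2\Lambda_Q(\rho). \tag{4}$$

*Thus SCR is within a factor $12\sqrt{eM}$ of the minimax risk for all $M$ losses at once. For estimation and prediction together, this factor is less than 28.*

*The order $\sqrt M$ cannot be improved by any linear method. For each $M$ there is a problem with $M$ losses in which every linear estimator has at least $\sqrt M/12$ times the minimax risk for one of them.*

The theorem places no condition on eigenvalue decay, spacing, rank or alignment. Its last inequality in (4) needs only that the errors have mean zero and covariance $\sigma^2I$.

*Unpenalized terms.* Suppose that $|\cdot|$ is a seminorm with a finite-dimensional null space $\mathcal N$ on which $X$ is injective. This covers an intercept and the penalty $\int(\omega'')^2$. Place a basis of $\mathcal N$ first, and construct the remaining components in the complement $\{v:Xv\perp X\mathcal N\}$. The fit in $\mathcal N$ is unbiased and uncorrelated with the rest, so the two risks add. Least squares is minimax in the submodel $\omega\in\mathcal N$, and neither submodel has larger minimax risk than the full model. The factor 28 therefore becomes 29.

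## 4. CHOICE OF THE NUMBER OF COMPONENTS

From here on, SCR uses the two losses $Q_E$ and $G$. Its only tuning parameter is the stage, and a rough guess of $\rho$ suffices to set it.

**Proposition 1.** *For all $\rho,\rho'>0$ and both losses,*

$$R_Q(\hat\omega_{i(\rho')},\rho)\le28\max(\rho/\rho',\rho'/\rho)\,R_Q^*(\rho).$$

In particular, the fixed choice $i=0$ attains the minimax *rate* along every sequence of designs, for every fixed radius and noise level.

If $\sigma$ is known, the method of Lepskii (1990) reduces the cost of not knowing $\rho$ to a logarithm. Fix an integer $i_0$, and for $j\ge i_0$ let

$$\tau_{Q,j}=6\sigma\,\Lambda_Q(2^j)^{1/2}\big(1+\sqrt{j-i_0}\big).$$

Let $\hat\imath$ be the smallest $i\ge i_0$ such that $\|\hat\omega_j-\hat\omega_i\|_Q\le2\tau_{Q,j}$ for all $j>i$ and both losses. It exists because the fits are eventually constant in $j$.

**Proposition 2.** *There is an absolute constant $C$ such that, for every design, every $\rho\ge2^{i_0}$ and both losses,*

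$$R_Q(\hat\omega_{\hat\imath},\rho)\le C\{1+\log_2(\rho/2^{i_0})\}\,R_Q^*(\rho).$$

## 5. ASYMPTOTIC RESULTS FOR RANDOM SIGNALS

Now let the signals be independent copies of a centered random function $x$, independent of the errors, with $E\|x\|_2^2<\infty$. Define $T$ on $\mathcal H$ by $\langle Tv,v\rangle=E(\int xv)^2$, and assume $T\ne0$. Then $\|\hat\omega-\omega\|_T^2$ is the excess error in predicting a new response.

We assume that $x$ is sub-Gaussian: the $\psi_2$ norm of $\int xv$ is at most a fixed multiple of its standard deviation, for all $v\in\mathcal H$. Risks now include the expectation over the signals.

**Theorem 2.** *Under these assumptions, fix $\rho$ and $\sigma$, and compute $\hat\omega_{i(\rho)}$ from the sample. For all sufficiently large $n$, and for both $Q=Q_E$ and $Q=T$,*

$$R_Q(\hat\omega_{i(\rho)},\rho)\le C\,R_Q^*(\rho),$$

*where $C$ is an absolute constant. The estimators competing in $R_Q^*$ may use the distribution of $x$.*

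The required sample size depends on that distribution, on $\mathcal H$ and on $\rho$. Informally, components built from the sample are as good, up to a constant, as any procedure designed with knowledge of the covariance.

## 6. COMPARISON OF METHODS

We now measure the methods of Section 2.2 against the minimax estimation risk. Rescale so that $\sigma=\rho=1$, and write $R^*=R^*_{Q_E}(1)$. Say that the roughness norm has *order $m$* if the eigenvalues of $Q_E$ satisfy $\kappa_j\le j^{-2m}$. A suitable multiple of the Sobolev norm of order $m$ on an interval has this property, as does its restriction to any spline subspace.

**Theorem 3.** *Let $m>1/2$ and $\gamma=1-1/(4m)$. All problems below have a roughness norm of order $m$, and $C_m,c_m>0$ depend only on $m$.*

*(a) For every design, PBSE and FPCR$_C$ have worst-case estimation risk at most $C_m(R^*)^\gamma$ for suitable nonrandom tuning parameters. The same holds for FPCR$_R$ if $X$ has full column rank.*

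*(b) There is a sequence of full-rank problems with $R^*\to0$, and of coefficient functions $\omega^\circ$ in the unit ball, with the following property. With probability tending to 1, every PBSE, FPCR$_C$, FPCR$_R$ and FPLS$_R$ fit satisfies*

$$\|\hat\omega-\omega^\circ\|_2^2\ge c_m(R^*)^\gamma.$$

*This holds simultaneously for all $A$ and $\lambda$. It remains true if $\mathcal H$ may first be reduced to the span of any number of leading eigenvectors of $Q_E$.*

*(c) There is a sequence of rank-deficient problems with $R^*\to0$ in which, without such a reduction, every FPCR$_R$, FPLS$_R$ and FPLS$_C$ fit has squared error at least $1/2$ at some point of the unit ball.*

Because (b) holds for all tuning parameters at once, it covers cross-validation, restricted maximum likelihood, and even an oracle that knows $\omega^\circ$. Table 1 summarizes the comparison. For $m=2$, the exponent $\gamma$ is $7/8$.

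*Table 1. Largest $\theta$ for which estimation risk $O\{(R^*)^\theta\}$ can be guaranteed*

| Method | Designs | $\theta$ |
|---|---|---|
| PCR, PLS, FPCR$_R$, FPLS$_R$, FPLS$_C$ | all | $0$ |
| FPCR$_R$ | full column rank | $1-1/(4m)$ |
| PBSE, FPCR$_C$ | all | $1-1/(4m)$ |
| SCR | all | $1$ |

In the example behind (b), one smooth direction matters for estimation but has little signal variance. Many rough directions, all negligible, have somewhat more. A hybrid cannot reach the smooth direction without also fitting noise in the rough ones.

## 7. DISCUSSION

### 7.1 Where the Regularization Belongs

Up to constants, and in terms of worst-case risk, a penalty in the regression is never needed. All of the regularization can be put into the components, with no continuous smoothing parameter left to choose. The usual smoothed principal components do not achieve this. On full-rank designs they have the same worst-case exponent as FPCR$_R$, and both are polynomially suboptimal.

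### 7.2 Limitations

These are worst-case statements. They are consistent with the good performance that Reiss and Ogden (2007) reported for regularized regression on particular spectra, and we have not studied SCR numerically. The designs in Theorem 3 are constructed for the purpose, and part (b) does not cover FPLS$_C$. The ordering depends on the chosen roughness norm, and we prove nothing about nonquadratic classes such as total variation balls. We also do not claim that cross-validation selects a good stage for estimation. The constant 28 has not been optimized.

## APPENDIX: PROOFS

### A.1 Properties of $\Lambda_Q$

**Lemma A.1.** *(a) The function $\Lambda_Q$ is positive, finite and nondecreasing, and $\Lambda_Q(c\rho)\le c\Lambda_Q(\rho)$ for $c\ge1$.*

*(b) Let $s>1$, $\mu=s\Lambda_Q(\rho)/\rho$ and $N(t)=\#\{k:q_k(t)\ge\mu\}$. Then $\int_0^\infty N(t)\,dt\le\rho/s$.*

*Proof.* (a) We have $\mathcal E(t)=\mathcal H$ for $t<1/g_1$, so $0<\Lambda_Q(\rho)\le\rho\|Q\|$. Monotonicity is clear. Given $k$ with $\int k\le c\rho$, divide its support into intervals on which $k$ and $\mathcal E$ are constant. Keep $k$ on a fraction $1/c$ of each interval and set it to zero elsewhere. This divides both integrals in (3) by $c$.

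(b) Since $Q$ is compact, $N$ is a finite step function. If $\int N>\rho/s$, some truncation $k=N1_{(0,t_0]}$ has $\rho/s<\int k\le\rho$. Then $\Lambda_Q(\rho)\ge\mu\int k>\Lambda_Q(\rho)$, a contradiction. ∎

Call a positive semidefinite operator $\Omega$ of finite rank *feasible for $G$* if $\operatorname{tr}\Omega\le\rho$ and $\Omega^{1/2}G\Omega^{1/2}\preceq I$. Part (b) of the next lemma is a version of the hyperrectangle argument of Donoho et al. (1990).

**Lemma A.2.** *(a) $\Lambda_Q(\rho)\le\sup\{\operatorname{tr}Q\Omega:\Omega\text{ feasible for }G\}$.*

*(b) If $\Omega$ is feasible for $G$, then $R_Q^*(\rho)\ge\sigma^2\operatorname{tr}(Q\Omega)/\sqrt{2e}$.*

*Proof.* (a) Given $k$ in (3), let $\Pi(t)$ be the orthogonal projection onto the leading $k(t)$ eigenvectors of the loss restricted to $\mathcal E(t)$, or onto all of $\mathcal E(t)$ if its dimension is smaller. Choose $\Pi$ piecewise constant, and put $\Omega=\int\Pi(t)\,dt$. Then $\operatorname{tr}\Omega\le\rho$, and $\operatorname{tr}Q\Omega$ is the objective in (3). If $P(t)$ is the projection onto $\mathcal E(t)$, then

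$$G^{1/2}\Omega G^{1/2}\preceq\int_0^\infty G^{1/2}P(t)G^{1/2}\,dt\preceq I,$$

because the integral multiplies $\phi_j$ by $g_j\cdot(1/g_j)$ and vanishes on $\ker X$. The operators $G^{1/2}\Omega G^{1/2}$ and $\Omega^{1/2}G\Omega^{1/2}$ have the same norm, so $\Omega$ is feasible.

(b) Write $\Omega=UU^*$, where $U:\mathbb R^p\to\mathcal H$ has orthogonal columns $u_1,\dots,u_p$. Take the prior $\omega=\sigma U\beta$ with $\beta$ uniform on $\{-1,1\}^p$. It satisfies $|\omega|^2\le\rho\sigma^2$.

Put $B=XU$, so that $\|B\|\le1$. Given $\beta$, the vector $y/\sigma$ has the law of $Bz+(I-BB^T)^{1/2}\varepsilon'$, where $z\sim N(\beta,I)$ and $\varepsilon'$ is an independent standard normal vector. Observing $z$ can therefore only lower the Bayes risk.

Given $z$, the $\beta_j$ are independent with variances $\operatorname{sech}^2z_j$. The marginal density of $z_j$ is $e^{-1/2}\cosh(z)\varphi(z)$, where $\varphi$ is the standard normal density. Since $\cosh z\le e^{z^2/2}$,

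$$E\operatorname{sech}^2z_j=e^{-1/2}\int\operatorname{sech}(z)\varphi(z)\,dz\ge(2e)^{-1/2}.$$

The Bayes risk is thus at least $(2e)^{-1/2}\sigma^2\sum_j\|u_j\|_Q^2$, as claimed. ∎

### A.2 Proof of Theorem 1

**Lemma A.3.** *Let $\mu$ and $N$ be as in Lemma A.1(b). The sweep is well defined, and $\|w\|_Q^2\le\mu|w|^2$ on $W(Q,\mu)$. This space is the direct sum of $\ker X$ and one subspace of each $H_l$, whose codimension in $H_l$ is at most $N(2^l)$.*

*Proof.* For large $t$ we have $\mathcal E(t)=\ker X$. Since $N$ is integrable, it vanishes for such $t$. Hence $D$ is bounded below by a positive constant on $\ker X$.

Suppose this is true of $W$ before the band $H=H_l$ is visited. Put $F=D_{WW}^{-1}D_{WH}$. For $w\in W$ and $h\in H$,

$$\langle D(w+h),w+h\rangle=\langle D_{WW}(w+Fh),w+Fh\rangle+\langle Sh,h\rangle.$$

So $D$ is again bounded below by a positive constant on the enlarged space.

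Let $H^-$ be the span of the eigenvectors of $S$ with nonpositive eigenvalues. The vectors $h-Fh$, for $h\in H^-$, form a subspace of $\mathcal E(2^l)$ of dimension $\dim H^-$. On that subspace the displayed identity gives $\|v\|_Q^2\ge\mu|v|^2$. By the Courant–Fischer theorem, $\dim H^-\le N(2^l)$. ∎

**Lemma A.4.** *For every stage $i$, every $\omega\in\mathcal H$ and each of the $M$ losses,*

$$\|E\hat\omega_i-\omega\|_Q^2\le2s2^{-i}\Lambda_Q(2^i)\,|\omega|^2, \tag{A.1}$$

$$E\|\hat\omega_i-E\hat\omega_i\|_Q^2\le4\sigma^2\Lambda_Q(s2^i). \tag{A.2}$$

*Moreover,*

$$E|\hat\omega_i-\omega|^2\le2|\omega|^2+4s2^i\sigma^2. \tag{A.3}$$

*Proof.* Intersections preserve the band structure of Lemma A.3, so $W_i=\ker X\oplus\bigoplus_lW_{i,l}$ with $W_{i,l}\subset H_l$. Different bands are orthogonal both in $\mathcal H$ and after applying $X$. Consequently $V_i=\bigoplus_lV_{i,l}$, where $V_{i,l}$ is the orthogonal complement of $W_{i,l}$ in $H_l$ for the inner product $(Xu)^TXv$.

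*Bias.* Decompose $\omega=\omega_{\ker}+\sum_l\omega_l$ into its kernel and band parts. Write $\omega_l=u_l+w_l$ with $u_l\in V_{i,l}$ and $w_l\in W_{i,l}$. The mean of the least squares fit is $\sum_lu_l$. Hence

$$w:=\omega-E\hat\omega_i=\omega_{\ker}+\sum_lw_l\in W_i.$$

On $H_l$ we have $2^{-l-1}|v|^2\le\|Xv\|^2\le2^{-l}|v|^2$, and therefore

$$|w_l|^2\le2^{l+1}\|Xw_l\|^2\le2^{l+1}\|X\omega_l\|^2\le2|\omega_l|^2.$$

Summing gives $|w|^2\le2|\omega|^2$. Since $W_i\subset W(Q,\mu_{Q,i})$, Lemma A.3 yields (A.1).

*Variance.* Let $d_l=\dim V_{i,l}$, and set $k(t)=d_l$ on $(2^{l-1},2^l]$. Let $N_{Q,j}$ be the counting function for the loss $Q$ and threshold $\mu_{Q,j}$. Codimension is subadditive under intersection, and each $N_{Q,j}$ is nonincreasing. Lemma A.3 therefore gives $k(t)\le\sum_{j\le i}\sum_QN_{Q,j}(t)$. By Lemma A.1(b),

$$\sum_l2^{l-1}d_l=\int k\le\sum_{j\le i}M2^j/s=s2^i. \tag{A.4}$$

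In particular, $V_i=\{0\}$ for sufficiently negative $i$.

The covariance operator of $\hat\omega_i$ is block diagonal over the $V_{i,l}$. Its $l$th block is $\sigma^2$ times the inverse of the compression of $G$ to $V_{i,l}$, and so is at most $2^{l+1}\sigma^2I$. Since $V_{i,l}\subset\mathcal E(2^l)$, Ky Fan's maximum principle bounds the trace of $Q$ on $V_{i,l}$ by $\sum_{k\le d_l}q_k(2^l)$. The variance is thus at most

$$\sigma^2\sum_l2^{l+1}\sum_{k\le d_l}q_k(2^l)\le4\sigma^2\int\sum_{k\le k(t)}q_k(t)\,dt\le4\sigma^2\Lambda_Q(s2^i).$$

In the roughness norm the variance is at most $\sigma^2\sum_l2^{l+1}d_l$. With (A.4) and $|w|^2\le2|\omega|^2$, this proves (A.3). ∎

We now prove the theorem. The first inequality in (4) is Lemma A.2, and the second is trivial. For the third, take $i=i(\rho)$ and $b=\rho/2^i\in[1,2)$. Since $s\ge2$, we have $s/b\ge1$. By (A.1), (A.2) and Lemma A.1(a),

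$$R_Q(\hat\omega_i,\rho)\le s(2b+4/b)\,\sigma^2\Lambda_Q(\rho)\le6s\,\sigma^2\Lambda_Q(\rho).$$

For the last assertion, take $\mathcal H=\mathbb R^M$, $X=M^{1/4}I$, $\sigma=\rho=1$ and $Q_j=I+\sqrt M\,e_je_j^T$. Put $z=M^{-1/4}y$. The estimator $z_je_j$ shows that $R_{Q_j}^*(1)\le3$. Consider a linear estimator $Lz$. If some $L_{jj}\le1/2$, its $Q_j$-risk at $\omega=e_j$ is at least $\sqrt M/4$. Otherwise its variance under each loss is at least $M^{-1/2}\sum_jL_{jj}^2\ge\sqrt M/4$. ∎

### A.3 Proofs of the Propositions

*Proposition 1.* The bound (A.1) is linear in $|\omega|^2$, and (A.2) does not involve $\omega$. The calculation just made therefore gives

$$R_Q(\hat\omega_{i(\rho')},\rho)\le12\max(1,\rho/\rho')\,\sigma^2\Lambda_Q(\rho').$$

Now use $\Lambda_Q(\rho')\le\max(1,\rho'/\rho)\Lambda_Q(\rho)$ and (4). ∎

*Proposition 2.* Let $i^*=i(\rho)$ and $|\omega|^2\le\rho\sigma^2$. For $j\ge i^*$, both (A.1) and (A.2) are at most $8\sigma^2\Lambda_Q(2^j)$. By Gaussian concentration, a centered Gaussian vector $\zeta$ with $E\|\zeta\|_Q^2\le v$ satisfies $P\{\|\zeta\|_Q>\sqrt v(1+\sqrt{2u})\}\le e^{-u}$. Hence, for $j\ge i^*$,

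$$P\{\|\hat\omega_j-\omega\|_Q>\tau_{Q,j}\}\le e^{-2(j-i_0)},\qquad \big(E\|\hat\omega_j-\omega\|_Q^4\big)^{1/2}\le C2^{j-i^*}\sigma^2\Lambda_Q(\rho).$$

On $\{\hat\imath\le i^*\}$ the error is at most $2\tau_{Q,i^*}+\|\hat\omega_{i^*}-\omega\|_Q$. This event contributes at most $C(1+i^*-i_0)\sigma^2\Lambda_Q(\rho)$ to the risk.

If $\hat\imath=i>i^*$, then stage $i-1$ was rejected. The thresholds increase with $j$, so some $\hat\omega_j$ with $j\ge i-1$ has error above its threshold in one of the two losses. Thus $P(\hat\imath=i)\le3e^{-2(i-1-i^*)}$. By the Cauchy–Schwarz inequality, these events contribute at most

$$C\sigma^2\Lambda_Q(\rho)\sum_{i>i^*}2^{i-i^*}e^{-(i-1-i^*)}.$$

The series converges, and (4) completes the proof. ∎

### A.4 Proof of Theorem 2

Let $\Gamma_Q$ be the supremum of $\operatorname{tr}Q\Omega$ over all $\Omega$ feasible for $nT$. Once $n\rho\|T\|\ge1$, rank-one choices give

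$$\Gamma_Q\ge\|Q\|/(n\|T\|). \tag{A.5}$$

*Lower bound.* For $\Omega=UU^*$ feasible for $nT$, with $U$ as in Lemma A.2, take $\omega=\sigma U\beta$. Give $\beta$ the density $\prod_j\cos^2(\pi\beta_j/2)$ on $[-1,1]^p$. The prior information matrix is $\pi^2I$, and the Fisher information of the sample is $nU^*TU\preceq I$. The matrix inequality of Van Trees (1968) states that the Bayes error matrix of any estimator of $\beta$ is at least the inverse of their sum. Projecting an estimator of $\omega$ onto the range of $U$, in the seminorm $\|\cdot\|_Q$, does not increase its loss. Hence

$$R_Q^*(\rho)\ge\sigma^2\Gamma_Q/(1+\pi^2). \tag{A.6}$$

*Sample and population covariance.* We use the following consequence of Koltchinskii and Lounici (2017). Let $\hat\Sigma$ be the sample second-moment operator of $n$ independent copies of a centered sub-Gaussian vector in a Hilbert space, whose covariance $\Sigma\preceq I$ has finite trace. For $u\ge1$ and $\delta=(\operatorname{tr}\Sigma+u)/n$, with probability at least $1-e^{-u}$,

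$$\|\hat\Sigma-\Sigma\|\le C'(\sqrt\delta+\delta),$$

where $C'$ depends only on the sub-Gaussian constant.

Let $\xi\in\mathcal H$ represent $v\mapsto\int xv$, and apply this result to $\{T+(n\rho)^{-1}I\}^{-1/2}\xi$. The eigenvalues $t_j$ of $T$ are summable, so

$$\operatorname{tr}\Sigma/n=\sum_j\frac{t_j}{nt_j+1/\rho}\to0$$

by dominated convergence. Take $u=cn$ with $c>0$ small. For large $n$, with probability at least $1-e^{-cn}$, we have $\|\hat\Sigma-\Sigma\|\le1/2$, and hence

$$nT\preceq2G+\rho^{-1}I,\qquad 2G\preceq3nT+\rho^{-1}I. \tag{A.7}$$

*Upper bound.* Suppose (A.7) holds. If $\Omega$ is feasible for $G$, then $\Omega/3$ is feasible for $nT$. Lemma A.2(a) and (A.5) give

$$\Lambda_{Q_E}(\rho)\le3\Gamma_{Q_E},\qquad\Lambda_G(\rho)\le\tfrac92n\Gamma_T+\tfrac12\le5n\Gamma_T.$$

By (A.3), the conditional risk in the roughness norm is at most $10\rho\sigma^2$ for every design. (If $X=0$, set the estimate to zero.) On (A.7), Theorem 1 bounds the conditional estimation risk by $36\sigma^2\Gamma_{Q_E}$. The first part of (A.7) bounds the conditional $T$-risk by

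$$n^{-1}\{24\sigma^2\Lambda_G(\rho)+10\sigma^2\}\le130\sigma^2\Gamma_T.$$

The complementary event contributes at most $10\rho\sigma^2\|Q\|e^{-cn}$, which is $o(\Gamma_Q)$ by (A.5). Comparison with (A.6) proves the theorem. ∎

### A.5 Proof of Theorem 3

**Part (a).** Write $\Lambda=\Lambda_{Q_E}(1)$, and let $0<t\le1$. Consider PBSE with $\lambda=1/t$, and FPCR$_C$ with $\lambda=\infty$ and the components for which $g_j\ge1/t$. They multiply the least squares coefficient of $\phi_j$ by $f(g_j)$, where $f(g)=tg/(1+tg)$ and $f(g)=1\{tg\ge1\}$, respectively. In both cases

$$0\le f\le1,\qquad f(g)^2/g\le\min(t,1/g),\qquad g\{1-f(g)\}^2\le1/t.$$

The variance is therefore at most

$$\sum_j\min(t,1/g_j)\|\phi_j\|_2^2\le\int_0^t\sum_kq_k(u)\,du.$$

By Lemma A.1(b) and (3), the terms with $q_k(u)\ge2\Lambda$ contribute at most $\Lambda$. Since $q_k(u)\le k^{-2m}$, the others contribute at most

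$$t\sum_k\min(2\Lambda,k^{-2m})\le C_mt\Lambda^{1-1/(2m)}.$$

For $|\omega|\le1$, the bias $b=\{f(G)-I\}\omega$ has $|b|\le1$ and $\|Xb\|^2\le1/t$. Thus $t\,b\otimes b$ is feasible for $G$, and Lemma A.2(b) gives $\|b\|_2^2\le\sqrt{2e}\,R^*/t$.

Finally, $\Lambda\le\sqrt{2e}\,R^*$ and $0<R^*\le1$. Taking $t=(R^*)^{1/(4m)}$ proves the bound. With full column rank, PBSE is FPCR$_R$ with all components.

**Part (b).** Let $J\to\infty$, $K=2J+1$ and $\mathcal H=\mathbb R^K$, with $\|\cdot\|_2$ Euclidean and $|\omega|^2=\sum_jj^{2m}\omega_j^2$. Constants implied by $\asymp$ depend only on $m$. Put

$$h=\lceil J^\gamma\rceil,\qquad\mathcal D=\{J+1,\dots,2J\},$$

$$c_1=J^{2m},\qquad c_2=2c_1(K/h)^{2m},\qquad c_3=J^{8m}.$$

Let $d_h=c_1$, let $d_j=c_2$ for $j\in\mathcal D$, and let $d_j=c_3$ otherwise. Choose a design matrix with

$$X^TX=\operatorname{diag}(d_j)+c_3uu^T,\qquad u=e_1+K^me_K.$$

For large $J$ we have $2\le h\le J$. The distinct eigenvalues of $X^TX$ are then $c_1,c_2,c_3$ and $c_4=c_3(2+K^{2m})$, each at least twice the preceding one. Take

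$$\omega^\circ=\tfrac13e_1+\tfrac23h^{-m}e_h-\tfrac23K^{-m}e_K,\qquad|\omega^\circ|=1.$$

Let $z$ be the full least squares estimate. Setting its coordinates in $\mathcal D$ to zero shows that

$$R^*\le J^{-2m}+1/c_1+K/c_3\le3J^{-2m}.$$

Both $h^{-2m}$ and $J/c_2$ are of order $J^{-2m+1/2}=(J^{-2m})^\gamma$. It is enough to show that every fit has squared error at least of this order.

*Reduced bases.* Suppose that only the first $K'<K$ coordinates are used. Let $P$ project onto the span of the first $K-1$ columns of $X$. These columns are orthogonal, and the first has squared length $2c_3$. Among the first $K-1$ coordinates of $X^TX\omega^\circ$, only coordinate $h$ is nonzero. Hence $E\|Py\|^2\le c_1+K$.

A minimizer of (2) over any subspace of these coordinates, even a random subspace, satisfies $\|X\hat\omega\|^2\le y^TX\hat\omega$. Thus $2c_3\hat\omega_1^2\le\|X\hat\omega\|^2\le\|Py\|^2$. The first coordinate of every such fit therefore tends to zero in probability, uniformly over the fits, whereas $\omega^\circ_1=1/3$.

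*The full basis.* Let $z^{(a)}$ be the projection of $z$ onto the eigenspace of $c_a$. With probability tending to 1,

$$|z_h|\le\tfrac32\omega_h^\circ,\qquad\|z^{(2)}\|_2^2\ge\frac{J}{2c_2},\qquad\|z^{(a)}\|_2\ge\frac1{J\sqrt{c_a}}\quad(a=3,4).$$

The first bound holds because $c_1(\omega_h^\circ)^2\to\infty$. The second is a chi-squared bound, and the third follows from the boundedness of the normal density. Work on this event.

If $|\hat\omega_h|\le|z_h|/2$, the squared error is at least $(\omega_h^\circ/4)^2$, as required. Assume instead that $|\hat\omega_h|>|z_h|/2$.

For the principal component methods, $e_h$ is an eigenvector of both $X^TX$ and the penalty matrix. For nonzero $v\perp e_h$ and $\lambda\ge0$,

$$\frac{\|Xv\|^2}{\|v\|_2^2+\lambda|v|^2}\ge\frac{c_2}{1+\lambda K^{2m}}\ge\frac{2c_1}{1+\lambda h^{2m}}.$$

So $e_h$ is strictly the last component, smoothed or not, and the same comparison holds for $\lambda=\infty$. Since $\hat\omega_h\ne0$, all components must be in use, and the fit is PBSE with some $\lambda\ge0$. For $j\in\mathcal D\cup\{h\}$, this fit multiplies $z_j$ by $d_j/(d_j+\lambda j^{2m})$. The factors on $\mathcal D$ are at least the factor at $h$, which exceeds $1/2$. The squared error is therefore at least $J/(8c_2)$.

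For FPLS$_R$, the PLS weights span $\{p(X^TX)X^Ty:\deg p<A\}$ (Helland 1988). Hence $\hat\omega=\sum_aw_az^{(a)}$ with $w_a=c_ap(c_a)$ and $|w_1|>1/2$.

If $A\ge4$, the $w_a$ are unrestricted, and (2) separates in $w_1$, $w_2$ and $(w_3,w_4)$. Then

$$w_2\ge\frac{c_2}{c_2+\lambda K^{2m}}\ge\frac{c_1}{c_1+\lambda h^{2m}}=w_1>\tfrac12,$$

and the squared error is again at least $J/(8c_2)$.

If $A\le3$, interpolate $p$ at $c_2,c_3,c_4$. Each Lagrange basis polynomial has absolute value at most 4 at $c_1$, because $c_b/|c_b-c_a|\le2$ for $a\ne b$. Thus $|w_a|\ge c_a/(24c_1)$ for some $a\in\{2,3,4\}$. If $a=2$, then $|w_2|\ge1/2$ for large $J$, and the previous bound applies. Otherwise

$$\|\hat\omega\|_2\ge\frac{\sqrt{c_3}}{24Jc_1}=\frac{J^{2m-1}}{24}\to\infty,$$

while $\|\omega^\circ\|_2\le1$. This proves (b).

**Part (c).** Use the same norms with $K=2J$, and let $X$ have rows $J^{m+1/2}(e_j+e_{J+j})^T$ for $j=1,\dots,J$. Estimate $\omega_j$ by $J^{-m-1/2}y_j$ for $j\le J$, and by zero for $j>J$. On the unit ball the risk is

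$$2\sum_{j>J}\omega_j^2+J^{-2m}\le3J^{-2m},$$

so $R^*\to0$. Every listed fit lies in the row space of $X$, whose squared distance from $\omega=e_1$ is $1/2$. ∎
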